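# The Price of Asymptotic Training-Set Conditional Validity with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction bounds for censored survival times usually carry asymptotic guarantees, because finite-sample training-set conditional (PAC) validity is regarded as too costly. Si and Qiu (2025) obtained the asymptotic version of this guarantee (APAC) under right-censoring, assuming that a remainder term is negligible. We ask how much overcoverage the passage from PAC to APAC can save.

We show that on Hölder models it saves nothing in rate. Suppose that both hazards are $s$-Hölder in $p$ covariates and merely continuous in time. If $s\le p/4$, every procedure that is APAC at each distribution in the model overcovers by order $N^{-4s/(4s+p)}$ at a dense set of infinitely differentiable distributions, even if all censoring times are observed. If $s>p/4$, we find the best limit law for the overcoverage. Both bounds are attained by a procedure that is PAC at every sample size $N$, which bounds the remainder from the calibration data. Without smoothness, APAC forces overcoverage that does not vanish, although the closely related PAAC guarantee remains attainable at no such cost.

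## 1 Introduction

A lower prediction bound (LPB) for a survival time is fitted once and then applied to many individuals. It should therefore have the nominal coverage for most training sets. For fully observed outcomes, split conformal prediction gives this probably approximately correct (PAC) guarantee at every sample size (Vovk, 2012).

For incompletely observed outcomes, distribution-free guarantees are far more costly. Candès et al. (2023, Theorem 1) show this under censoring, and Qiu et al. (2023, Lemma 1) under unknown covariate shift. The latter authors therefore distinguish two relaxations. The *asymptotically PAC* (APAC) guarantee allows a vanishing error in the confidence level. The *probably asymptotically approximately correct* (PAAC) guarantee allows one in the coverage.

Gui et al. (2024) and Farina et al. (2025) obtain PAAC bounds for survival times. The more recent bounds of Wang et al. (2026) and Mao (2026) also have a coverage deficit that depends on unknown nuisance errors. Si and Qiu (2025) obtain APAC with their method TCsurv, under the assumption that a cross integrated error term (Ying, 2023) is $o_p(N^{-1/2})$. They describe the cost of APAC as mild conservatism.

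Minimax lower bounds, such as those of Robins and Ritov (1997) and Robins et al. (2009), do not determine this cost. They concern uniform guarantees, whereas the error in APAC may vanish arbitrarily slowly, at a speed that depends on the distribution.

In this paper, we determine the cost on Hölder models. The table gives the smallest overcoverage achievable at infinitely differentiable distributions when the guarantee must hold throughout the model. The constant $\sigma_P$ is defined in Eq. (1).

| Smoothness | PAAC | APAC and PAC |
|---|---|---|
| $s=0$ | $O_p(N^{-1/2})$ | order $1$ |
| $0<s\le p/4$ | $O_p(N^{-1/2})$ | order $N^{-4s/(4s+p)}$ |
| $s>p/4$ | $O_p(N^{-1/2})$ | $N^{-1/2}\mathcal N(z_\beta\sigma_P,\sigma_P^2)$ |

In the last column, the lower bounds hold for APAC procedures and the upper bounds are attained by PAC procedures.

Several of our tools come from earlier work. Dembo and Peres (1994) and Pfanzagl (2003) draw consequences from pointwise guarantees by topological arguments. Boeken et al. (2026) and Sutherland (2026) study whether conditional independence has pointwise consistent tests, which is the question closest to our case $s=0$. The exponent $4s/(4s+p)$ and the paired perturbation behind it appear in the minimax theory of Robins et al. (2009). Estimating a learner's error by a U-statistic follows Robins and van der Vaart (2006), and Liu et al. (2020) use this idea to detect the bias of doubly robust estimators.

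To our knowledge, two things are new. The first is a sharp lower bound for arbitrary data-dependent LPBs under a pointwise guarantee. The second is a finite-sample upper confidence bound for the cross integrated error, which needs no smoothness in time or of the covariate density.

Section 2 sets up the problem, Section 3 constructs the PAC procedure, Section 4 states the main results, and Section 5 discusses them. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Right-censored data

Let $W\in[0,1]^p$ be the covariate, $T$ the survival time and $C$ the censoring time. Follow-up ends at time $1$, and we set $T$ or $C$ to $\infty$ if it exceeds $1$. The data are $N$ independent copies of $O=(W,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=\mathbb 1(T<C)$. Under *Type I censoring*, $C$ is recorded as well. Fix $M,R>1$ and $s\ge0$.

**Condition 1** (Conditional independence). $T$ and $C$ are independent given $W$.

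**Condition 2** (Boundedness). $W$ has a density $q$ with values in $[1/M,M]$. On $[0,1]$, $T$ and $C$ have conditional hazards $\lambda(t\mid w)$ and $\mu(t\mid w)$ that are jointly continuous, with values in $[1/M,M]$.

**Condition 3** (Smoothness in the covariate). If $s>0$, then $\sup_t\|\lambda(t\mid\cdot)\|_{C^s}\le R$ and $\sup_t\|\mu(t\mid\cdot)\|_{C^s}\le R$.

Here, with $\ell=\lceil s\rceil-1$,
$$\|f\|_{C^s}=\max_{|k|\le\ell}\|\partial^kf\|_\infty+\max_{|k|=\ell}\sup_{w\ne w'}\frac{|\partial^kf(w)-\partial^kf(w')|}{|w-w'|^{s-\ell}}.$$

Let $\mathcal M_s$ be the set of laws $P=(q,\lambda,\mu)$ satisfying these conditions, and call their hazard pairs *admissible*. We write $S$, $G$ and $H=SG$ for the conditional survival functions of $T$, $C$ and $Y$. A law in $\mathcal M_s$ is *smooth* if both hazards are infinitely differentiable in $(t,w)$ and satisfy the inequalities in Conditions 2–3 strictly.

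Let $\mathcal M_s(q)$ be the submodel with a given covariate density. It is complete under the metric
$$d(P,P')=\|\lambda-\lambda'\|_\infty+\|\mu-\mu'\|_\infty,$$
and its smooth laws are dense (Lemma 8).

### 2.2 Lower prediction bound

An LPB is a measurable function $L:[0,1]^p\to[0,1]$. Its coverage is $\Psi(P;L)=E\,S(L(W)\mid W)$. Fix $\beta\in(0,1)$ and $0<\alpha<\bar\tau:=1-e^{-1/M}$, so that the oracle LPB $L_P(w)=S^{-1}(1-\alpha\mid w)$ lies in $(0,1)$.

A *procedure* is a sequence of data-dependent, possibly randomized LPBs $\hat L_N$. Its *overcoverage* and *confidence* are
$$X_N(P)=\Psi(P;\hat L_N)-(1-\alpha),\qquad \pi_N(P)=\Pr\nolimits_P\{X_N(P)\ge0\}.$$
On a model $\mathcal P$, the procedure is

- PAC if $\pi_N(P)\ge1-\beta$ for all $N$ and all $P\in\mathcal P$;
- APAC if $\liminf_N\pi_N(P)\ge1-\beta$ for each $P\in\mathcal P$;
- PAAC if $\Pr_P\{X_N(P)\ge-o_p(1)\}\ge1-\beta$ for each $P\in\mathcal P$.

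It is *consistent* at $P$ if $\int|\hat L_N-L_P|\,dw\to0$ in probability. Consistency implies $X_N(P)=o_p(1)$, and hence PAAC.

Let $\Phi$ be the standard normal distribution function and $z_\beta=\Phi^{-1}(1-\beta)$. Put
$$\rho_N=N^{-4s/(4s+p)},\qquad \sigma_P^2=(1-\alpha)^2\,E\int_0^{L_P(W)}\frac{\lambda(t\mid W)}{H(t\mid W)}\,dt.\tag{1}$$
The quantity $\sigma_P^2$ is the variance of the efficient influence function of Si and Qiu (2025) at the oracle LPB. Constants hidden in $\lesssim$ depend only on $(M,R,s,p,\alpha,\beta)$.

## 3 Methodology

We keep the one-step estimator and the selection rule of TCsurv, and subtract an estimated bound on the bias from its Wald bound.

### 3.1 Estimation of nuisance functions

Use $m=\lceil N^{4/5}\rceil$ observations for training and the other $n=N-m$ for calibration. The learner may be any method that returns an admissible pair $(\hat\lambda,\hat\mu)$. Write $\hat S,\hat G,\hat H$ for the corresponding survival functions, and
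$$e_N^2=\iint\{(\hat\lambda-\lambda)^2+(\hat\mu-\mu)^2\}\,dt\,dw.$$
Validity will not depend on $e_N$. For the overcoverage we use the following standard fact.

**Proposition 1.** For each $s\ge0$, some learner has $e_N=o_p(1)$ at every law in $\mathcal M_s$ and $e_N=o_p(N^{-1/4})$ at every smooth law.

In the rest of this section we condition on the training data.

### 3.2 One-step estimator and its bias

The candidate LPBs are $L_\tau(w)=\hat S^{-1}(1-\tau\mid w)$ for $\tau\in[0,\bar\tau]$. Each observation has a pair of residual paths $r_O=(a_O,b_O)$ on $[0,1]$:
$$a_O(t)=\frac{\Delta\mathbb 1(Y\le t)}{\hat H(Y\mid W)}-\int_0^{t\wedge Y}\frac{\hat\lambda(u\mid W)}{\hat H(u\mid W)}\,du,\qquad b_O(t)=\frac{\mathbb 1(Y>t)}{\hat H(t\mid W)}-1.$$
Let $\phi_\tau(O)=(1-\tau)\{1-a_O(L_\tau(W))\}$. Its calibration mean $\hat\psi_\tau$ is the one-step estimator of $\psi_\tau:=\Psi(P;L_\tau)$ used by Si and Qiu. Let $\hat\sigma_\tau^2$ be its empirical variance.

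The bias of $\hat\psi_\tau$ is the cross integrated error. It is $O(e_N^2)$, but we have no smoothness in time with which to estimate $e_N$. We therefore use a weaker norm.

Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ equal intervals. For $I=(u,v]$, write $x[I]=x(v)-x(u)$. For paths vanishing at zero, define
$$\langle x,y\rangle_*=\sum_{j\ge0}2^{j/4}\sum_{I\in\mathcal I_j}x[I]\,y[I].$$
For pairs of paths, add the two components. Put
$$\bar r(w)=E[r_O\mid W=w],\qquad \Theta=\int\|\bar r(w)\|_*^2\,dw.$$

**Proposition 2.** For every $s\ge0$ and $P\in\mathcal M_s$,
$$\sup_\tau|E\phi_\tau-\psi_\tau|\lesssim\Theta\lesssim e_N^2.$$

### 3.3 An upper confidence bound for the bias

Let $s>0$. Divide $[0,1]^p$ into $J^p$ equal cubes, where $J=\lceil n^{2/(4s+p)}\rceil$. Let $\Pi$ be the orthogonal projection in $L_2(dw)$ onto functions that are polynomials of degree at most $\ell$ on each cube, and let $K$ be its kernel. On the calibration data, compute
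$$U=\frac1{n(n-1)}\sum_{i\ne i'}K(W_i,W_{i'})\,\langle r_{O_i},r_{O_{i'}}\rangle_*.$$
A path with a jump has infinite norm. The inner products in $U$ are nevertheless almost surely finite, because different observations jump at different times.

**Proposition 3.** There is a constant $\kappa=\kappa(M,R,s,p)$ with the following property. For all $P\in\mathcal M_s$, $n\ge2$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\sup_\tau|E\phi_\tau-\psi_\tau|\le\hat\omega:=\kappa\,(U_++\rho_n/\gamma),$$
where $U_+=\max(U,0)$. Moreover, $EU_+\lesssim e_N^2+\rho_n$.

### 3.4 Confidence lower bound and selection of the LPB

Take $\gamma=\beta/4$ if $s\le p/4$, and $\gamma=\beta/(4\log n)$ otherwise. The constant $N_0=N_0(M,\alpha,\beta)$ below is specified in the proof of Theorem 5.

**Algorithm 1.**

1. If $N<N_0$, return the LPB $0$. Otherwise fit $(\hat\lambda,\hat\mu)$ on the training data.
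2. For each $\tau$ in the grid $\{i\bar\tau/n:0\le i\le n\}$, compute
$$\mathrm{CLB}(\tau)=\hat\psi_\tau-z_{\beta-2\gamma}\,\hat\sigma_\tau/\sqrt n-\hat\omega.$$
3. Let $\hat\tau$ be the largest grid point such that $\mathrm{CLB}(\tau)\ge1-\alpha$ at all grid points $\tau\le\hat\tau$, or $0$ if there is none. Return $L_{\hat\tau}$.

We call the version with $\gamma=\hat\omega=0$ the *Wald rule*. It is TCsurv, apart from the split proportion, the centering of the variance, and a cap on the LPB that Condition 2 makes unnecessary.

## 4 Theoretical guarantee

Our first result applies to every APAC procedure. It assumes neither uniformity of the guarantee nor any particular form of the LPB.

**Theorem 4** (The price of APAC). Let a procedure be APAC on $\mathcal M_s(q)$. It may know $q$ and observe all censoring times. For every $\beta'\in(\beta,1)$, there is a dense open set $\mathcal U\subset\mathcal M_s(q)$ such that the following hold at every smooth $P\in\mathcal U$.

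(a) If $0\le s\le p/4$, there is $c>0$ such that
$$\liminf_N\Pr\nolimits_P\{X_N(P)\ge c\rho_N\}\ge1-\beta'.$$

(b) For any $s\ge0$, if the procedure is consistent at $P$, then for all $x\ge0$,
$$\limsup_N\Pr\nolimits_P\{\sqrt N X_N(P)\le x\}\le\Phi(x/\sigma_P-z_{\beta'}).$$

An exceptional set is unavoidable. For a given $P$, one may return $L_P$ when a consistent test of the simple hypothesis $P$ accepts, and $0$ otherwise. This procedure is APAC, and $X_N(P)=0$ with probability tending to one.

The next result shows that both bounds are attained with finite-sample validity, from right-censored data, and with $q$ unknown.

**Theorem 5** (PAC at the same price). Let $s>0$.

(a) With any learner, Algorithm 1 is PAC on $\mathcal M_s$.

(b) At any $P\in\mathcal M_s$ where $e_N=o_p(1)$, it is consistent and
$$X_N(P)=O_p(N^{-1/2}+\rho_N+e_N^2).$$

(c) If $s>p/4$ and $e_N=o_p(N^{-1/4})$, then
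$$\sqrt N X_N(P)\rightsquigarrow\mathcal N(z_\beta\sigma_P,\sigma_P^2).\tag{2}$$

With the learner of Proposition 1, parts (b) and (c) apply at every smooth law. For $s\le p/4$ the overcoverage there is $O_p(\rho_N)$, which matches Theorem 4(a) with no logarithmic loss. For $s>p/4$ the limiting distribution function is $\Phi(x/\sigma_P-z_\beta)$, which matches Theorem 4(b) as $\beta'\downarrow\beta$.

PAAC does not carry this price.

**Theorem 6** (Separation of PAAC from APAC).

(a) With the learner of Proposition 1 for $s=0$, the Wald rule is consistent, and hence PAAC, on all of $\mathcal M_0$. It satisfies Eq. (2) at every smooth law.

(b) Let $0\le s<p/4$. Suppose that a procedure, possibly using Type I data, has $X_N(P)=o_p(\rho_N)$ at every smooth $P\in\mathcal M_s(q)$. Then $\liminf_N\pi_N(P)=0$ for all $P$ in a dense $G_\delta$ subset of $\mathcal M_s(q)$.

For example, take $p=10$, as in the multivariate simulations of Si and Qiu, and $s=2$. If the learners give TCsurv root-$N$ overcoverage at all smooth laws, then at a generic law of $\mathcal M_2(q)$ its confidence tends to zero along a subsequence. This does not contradict their theorem, which assumes a negligible remainder at the law in question.

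Our last result describes what the relaxation does provide on an arbitrary model. It parallels the description of nonuniform learnability by countable unions (Benedek and Itai, 1994).

**Theorem 7** (APAC and countable unions). For any $\mathcal P\subset\mathcal M_0$, the following are equivalent.

(i) Some procedure is consistent on $\mathcal P$ and has $\liminf_N\pi_N(P)>0$ for each $P\in\mathcal P$.

(ii) $\mathcal P=\bigcup_{k\ge1}\mathcal P_k$, where for each $k$ some procedure is consistent on $\mathcal P$ and PAC on $\mathcal P_k$.

(iii) Some procedure is consistent on $\mathcal P$ and has $\pi_N(P)\to1$ for each $P\in\mathcal P$.

In particular, the existence of a consistent APAC procedure does not depend on $\beta$. The model $\mathcal M_0$ has none, by Theorem 4(a). Its subset of smooth laws has one, by Theorem 6(a). That subset has no consistent PAC procedure, because Lemmas 8 and 10 would make such a procedure PAC on all of $\mathcal M_0$.

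## 5 Discussion

APAC and PAAC look like two placements of the same $o(1)$ term, but on Hölder models APAC has the price of the finite-sample guarantee. Above the threshold $s=p/4$, the first-order behavior of TCsurv is optimal and can be combined with exact validity. Below the threshold, every APAC procedure must be more conservative by a polynomial factor, even at laws whose hazards are easy to learn.

These results have limitations. The constants $\kappa$ and $N_0$ depend on the model and are not optimized. Algorithm 1 therefore shows what is attainable, and we make no claim about its performance in small samples. We also give both hazards the same smoothness.

For $s\le p/4$ we compare orders only, and APAC can save a constant factor. When $s=0$, for instance, the Wald rule at level $\alpha-\varepsilon$ is APAC with limiting overcoverage $\varepsilon$, for any fixed $\varepsilon\in(0,\alpha)$. Theorem 4 shows that no procedure can reduce this limit to zero.

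## Appendix A: Proof of theoretical results

We write $Pf=Ef(O)$, let $P_n$ be the empirical distribution of the calibration data, and put $\mathbb G_n=\sqrt n(P_n-P)$. Two consequences of Condition 2 are used throughout. On $[0,1]$, $H$ and $\hat H$ lie in $[e^{-2M},1]$, and $Y$ has conditional density at most $2M$.

### A.1 Nuisance estimation

**Lemma 8.** The space $\mathcal M_s(q)$ is complete, and its smooth laws are dense.

*Proof.* Hölder balls are closed under uniform limits by the Arzelà–Ascoli theorem. This gives completeness.

Given an admissible pair, compose it with a slight contraction of $(t,w)$ toward the center of $[0,1]^{p+1}$. The result is defined on a larger cube and satisfies the same bounds. Convolve it with a smooth probability density of small support, which preserves the bounds by convexity. Finally, take a convex combination with the constant $1$, which makes the bounds strict. By uniform continuity, each step can be made arbitrarily small in $d$. ∎

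*Proof of Proposition 1.* The ball of radius $b$ in $C^{k}([0,1]^{p+1})$ has uniform $\varepsilon$-entropy $O\{(b/\varepsilon)^{(p+1)/k}\}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence the admissible pairs whose $C^{p+2}([0,1]^{p+1})$ norms are at most $\log m$ have an $m^{-1/3}$-net $\mathcal F_m$ of admissible pairs with $\log|\mathcal F_m|\lesssim m^{1/3}$.

Minimize over $(\tilde\lambda,\tilde\mu)\in\mathcal F_m$ the training mean of
$$\int_0^{Y\wedge1}(\tilde\lambda^2+\tilde\mu^2)(t\mid W)\,dt-2\,\mathbb 1(Y\le1)\{\Delta\tilde\lambda+(1-\Delta)\tilde\mu\}(Y\mid W).$$
Let $f$ be this loss minus its value at $(\lambda,\mu)$. Then $|f|\lesssim1$,
$$Pf=E\int_0^1H\{(\tilde\lambda-\lambda)^2+(\tilde\mu-\mu)^2\}\,dt,\qquad Pf^2\lesssim Pf.$$
By Bernstein's inequality and a union bound, with probability at least $1-2e^{-y}$, every such $f$ has training mean within $Pf/2+O\{(\log|\mathcal F_m|+y)/m\}$ of $Pf$. Therefore
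$$e_N^2=O_p\Big(\min_{\mathcal F_m}Pf+m^{-2/3}\Big).$$
The minimum tends to zero at every law by Lemma 8, and it is $O(m^{-2/3})$ at a smooth law. Finally, $m^{-1/3}\le N^{-4/15}=o(N^{-1/4})$. ∎

### A.2 The bias and its upper confidence bound

The following lemma is a dyadic form of the inequality of Young (1936).

**Lemma 9.** If $x$ and $y$ are Lipschitz on $[0,1]$ and vanish at zero, then
$$\|x\|_\infty\lesssim\|x\|_*\lesssim\|x'\|_{L_2},\qquad \sup_t\Big|\int_0^tx\,dy\Big|\lesssim\|x\|_*\|y\|_*.$$

*Proof.* Let $V_j(x)^2=\sum_{I\in\mathcal I_j}x[I]^2$, so that $V_j(x)\le2^{-j/8}\|x\|_*$. By Cauchy–Schwarz, $V_j(x)^2\le2^{-j}\|x'\|_{L_2}^2$. The binary expansion of $t$ writes $x(t)$ as a sum of at most one increment from each level, so $|x(t)|\le\sum_jV_j(x)$. These facts give the first claim.

Let $x_j$ equal $x(u)$ on each $(u,v]\in\mathcal I_j$. Then $x_0=0$ and $x_j\to x$ uniformly. If $I\in\mathcal I_{j-1}$ has left and right halves $I^-$ and $I^+$, then $x_j-x_{j-1}$ equals $0$ on $I^-$ and $x[I^-]$ on $I^+$. At most one right half is cut by $t$, so
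$$\Big|\int_0^t(x_j-x_{j-1})\,dy\Big|\le V_j(x)V_j(y)+2V_j(x)\|y\|_\infty\lesssim2^{-j/8}\|x\|_*\|y\|_*.$$
Summing over $j$ gives the second claim. ∎

*Proof of Proposition 2.* Fix $w$ and write $\bar r(w)=(A,B)$. Direct calculation gives $B=H/\hat H-1$ and
$$A'=(H/\hat H)(\lambda-\hat\lambda),\qquad B'=(H/\hat H)(\hat\lambda+\hat\mu-\lambda-\mu).\tag{3}$$
Lemma 9 yields $\Theta\lesssim e_N^2$ and $\|B\|_*\lesssim1$.

Let $Z(t)=\int_0^t(\lambda-\hat\lambda)\,du$. Since $dA=(1+B)\,dZ$,
$$A(t)-Z(t)=\int_0^t\frac B{1+B}\,dA.$$
Because $1+B\ge e^{-2M}$, each increment of $B/(1+B)$ is at most a constant times the corresponding increment of $B$ in absolute value. By Lemma 9, $\|A-Z\|_\infty\lesssim\|A\|_*\|B\|_*$, and hence $\|Z\|_\infty\lesssim\|A\|_*$.

Now $S=\hat Se^{-Z}$ and $|Z|\le M$. Therefore, uniformly in time,
$$|S-\hat S(1-A)|\le|e^{-Z}-1+Z|+|A-Z|\lesssim\|\bar r(w)\|_*^2.$$
At time $L_\tau(w)$, the function $\hat S(1-A)$ equals $E[\phi_\tau\mid W=w]$. Integrating over $w$ completes the proof. ∎

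*Proof of Proposition 3.* Identify a pair of paths with its array of dyadic increments, so that $\|\cdot\|_*$ is a weighted $\ell_2$ norm. For array-valued functions of $w$, write $\|f\|^2=\int\|f(w)\|_*^2\,dw$, and let $\Pi$ act coordinatewise.

**Step 1: moments of the inner product.** For every dyadic interval $I$,
$$|a_O[I]|+|b_O[I]|\lesssim\mathbb 1(Y\in I)+|I|.\tag{4}$$
For independent $O$ and $O'$, the absolute values of the level-$j$ terms of $\langle r_O,r_{O'}\rangle_*$ therefore sum to at most a constant times
$$2^{j/4}\{\mathbb 1(Y,Y'\text{ lie in the same }I\in\mathcal I_j)+2^{-j}\}.$$
Given $(W,W')$, this has $L_2$ norm $\lesssim2^{j/4}2^{-j/2}$, which is summable in $j$. Thus the series converges absolutely, Fubini's theorem applies, and
$$E[\langle r_O,r_{O'}\rangle_*^2\mid W,W']\lesssim1.\tag{5}$$
Similarly, for a fixed array $y$, Eq. (4) shows that level $j$ of $\langle r_O,y\rangle_*$ has conditional $L_2$ norm $\lesssim2^{j/4}2^{-j/2}\|y\|_*$. Hence
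$$E[\langle r_O,y\rangle_*^2\mid W]\lesssim\|y\|_*^2.\tag{6}$$

**Step 2: the mean.** We have
$$\theta:=EU=\|\Pi(q\bar r)\|^2\le M^2\Theta.$$
For each $t$, the functions of $w$ in Eq. (3) have $C^s$ norm $\lesssim1$. By Taylor's theorem, their $L_2$ distance from the range of $\Pi$ is $\lesssim J^{-s}$. Since $\Pi$ commutes with integration in time, Lemma 9 gives $\|\bar r-\Pi\bar r\|\lesssim J^{-s}$. Moreover,
$$M^{-1}\Theta\le\langle q\bar r,\bar r\rangle=\langle\Pi(q\bar r),\bar r\rangle+\langle q\bar r,\bar r-\Pi\bar r\rangle\lesssim\Theta^{1/2}(\theta^{1/2}+J^{-s}).$$
As $J^{-2s}\le\rho_n$, we obtain $\Theta\lesssim\theta+\rho_n$.

**Step 3: the variance.** The conditional mean of the kernel of $U$ given $O$ is $\langle r_O,\Pi(q\bar r)(W)\rangle_*$. Its second moment is $\lesssim\theta$ by Eq. (6). By Eq. (5), the kernel itself has second moment $\lesssim\iint K^2=\operatorname{rank}\Pi\lesssim J^p$. Hoeffding's variance formula gives
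$$\operatorname{Var}U\lesssim\theta/n+J^p/n^2\lesssim\theta/n+\rho_n^2.$$
Since $1/n\le\rho_n$, Chebyshev's inequality gives $|U-\theta|\le\theta/2+O(\rho_n/\gamma)$ with probability at least $1-\gamma$. On that event $\theta\lesssim U_++\rho_n/\gamma$, and the first claim follows from Step 2 and Proposition 2. Finally,
$$EU_+\le\theta+(\operatorname{Var}U)^{1/2}\lesssim e_N^2+\rho_n.\qquad∎$$

### A.3 Validity and overcoverage

*Proof of Theorem 5(a).* Condition on the training data. If no grid point has $\psi_\tau<1-\alpha$, there is nothing to prove. Otherwise let $\tau$ be the smallest such point. It is positive because $\psi_0=1$.

Undercoverage implies $\mathrm{CLB}(\tau)\ge1-\alpha>\psi_\tau$. On the event of Proposition 3, this implies
$$\mathbb G_n\phi_\tau>z_{\beta-2\gamma}\,\hat\sigma_\tau.\tag{7}$$

We next bound the variance of $\phi_\tau$ from below. The event $Y\le L_\tau(W)$ has probability at least $1-\psi_\tau>\alpha$. Given $(W,Y)$ in that event, each value of $\Delta$ has probability at least $1/(1+M^2)$, and changing $\Delta$ changes $\phi_\tau$ by at least $1-\bar\tau$. Thus $\operatorname{Var}\phi_\tau\gtrsim1$, while $|\phi_\tau|\lesssim1$.

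By Chebyshev's inequality, $|\hat\sigma_\tau^2-\operatorname{Var}\phi_\tau|\le n^{-1/3}$ outside an event of probability $O(n^{-1/3})$. The Berry–Esseen theorem then bounds the probability of Eq. (7) by $\beta-2\gamma+c_1n^{-1/3}$, where $c_1=c_1(M,\alpha,\beta)$.

Choose $N_0$ so that $m,n\ge3$ and $c_1n^{-1/3}\le\beta/(4\log n)$ for all $N\ge N_0$. The failure probability is then at most $\gamma+(\beta-2\gamma)+\gamma=\beta$. For $N<N_0$ the coverage is one. ∎

*Proof of Theorems 5(b), 5(c) and 6(a).* The map $\tau\mapsto L_\tau(w)$ is increasing and uniformly Lipschitz. For $\tau_1\le\tau\le\tau_2$,
$$|\phi_\tau-\phi_{\tau_1}|\lesssim\tau_2-\tau_1+\mathbb 1\{L_{\tau_1}(W)<Y\le L_{\tau_2}(W)\},$$
and the right side has second moment $\lesssim\tau_2-\tau_1$. Given the training data, the class $\{\phi_\tau-\phi_\alpha:|\tau-\alpha|\le\delta\}$ therefore has an envelope $F$ with $PF^2\lesssim\delta$. Its $L_2(P)$ bracketing numbers satisfy $N_{[\,]}(\varepsilon)\lesssim1+\delta/\varepsilon^2$.

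The expected supremum of $|\mathbb G_n|$ over a class is at most a constant times $\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon$ (van der Vaart, 1998, Corollary 19.35). Using also $|\hat\sigma_\tau-\hat\sigma_\alpha|^2\le P_nF^2$, we obtain
$$E\sup_{|\tau-\alpha|\le\delta}\big\{|\mathbb G_n(\phi_\tau-\phi_\alpha)|+|\hat\sigma_\tau-\hat\sigma_\alpha|\big\}\lesssim\sqrt\delta.\tag{8}$$

If $s>p/4$, then $\rho_n/\gamma=o(n^{-1/2})$, and otherwise $\gamma$ is constant. Hence Propositions 2–3 and Eq. (8) with $\delta=1$ give
$$\sup_\tau|\mathrm{CLB}(\tau)-\psi_\tau|=O_p(N^{-1/2}+\rho_N+e_N^2).\tag{9}$$
For the Wald rule, Eq. (9) holds on $\mathcal M_0$ without the term $\rho_N$.

Next, $\psi_\tau$ is Lipschitz in $\tau$, and $\sup_\tau|\psi_\tau-(1-\tau)|\lesssim e_N$. If $e_N=o_p(1)$, then with probability tending to one $\mathrm{CLB}(0)>1-\alpha>\mathrm{CLB}(\bar\tau)$. On that event, let $\hat\tau^+$ be the grid point after $\hat\tau$. Then $\mathrm{CLB}(\hat\tau)\ge1-\alpha>\mathrm{CLB}(\hat\tau^+)$, and so
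$$\psi_{\hat\tau}-\mathrm{CLB}(\hat\tau)\le X_N(P)\le\psi_{\hat\tau^+}-\mathrm{CLB}(\hat\tau^+)+O(1/n).\tag{10}$$
This proves the rate in Theorem 5(b) and shows that $\hat\tau\to\alpha$ in probability. Consistency follows from
$$|L_\alpha-L_P|(w)\le M\int_0^1|\hat\lambda-\lambda|(t\mid w)\,dt.$$

Let $D_P$ be $\phi_\alpha-(1-\alpha)$ computed with the true hazards. It is a counting-process martingale integral, with mean zero and variance $\sigma_P^2$. The last display and the bounded density of $Y$ give $P|\phi_\alpha-(1-\alpha)-D_P|\lesssim e_N$. By boundedness, this difference also tends to zero in $L_2(P)$, in probability. Consequently,
$$\mathbb G_n\phi_\alpha=\mathbb G_nD_P+o_p(1),\qquad\hat\sigma_\alpha=\sigma_P+o_p(1).$$

Under the assumptions of Theorem 5(c), and for the Wald rule at a smooth law, the bias and $\hat\omega$ are $o_p(n^{-1/2})$ and $\gamma\to0$. By Eq. (8), both sides of Eq. (10), multiplied by $\sqrt n$, equal $-\mathbb G_nD_P+z_\beta\sigma_P+o_p(1)$. Since $n/N\to1$, Eq. (2) follows. ∎

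### A.4 Lower bounds

In this subsection all laws lie in $\mathcal M_s(q)$ and the data are of Type I. This includes procedures that ignore $C$.

**Lemma 10.** For every procedure and every $N$, the function $\pi_N$ is upper semicontinuous.

*Proof.* Suppose that $d_k=d(P_k,P)\to0$. Then $\sup_L|\Psi(P_k;L)-\Psi(P;L)|\le d_k$, and the laws of the data converge in total variation. Hence
$$\pi_N(P_k)\le\Pr\nolimits_P\{X_N(P)\ge-d_k\}+o(1)\to\pi_N(P).\qquad∎$$

**Lemma 11.** Let $0\le s\le p/4$, let $P$ be smooth and let $\eta>0$. There is $c>0$ such that, for all large $N$ and every procedure,
$$\Pr\nolimits_P\{X_N(P)\ge c\rho_N\}\ge\inf_{Q:\,d(Q,P)<\eta}\pi_N(Q)-\eta.$$

*Proof.* **Step 1: the alternatives.** Put $t_1=\alpha/(8M)$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[t_1,\infty]$. Let $g$ be a smooth $[0,1]$-valued function supported in $(0,1)^p$ and equal to $1$ except on a part of that cube of volume at most $\alpha/(8M)$.

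For a small $\delta\in(0,1)$, set
$$J=\lceil\delta^{-1/p}N^{2/(4s+p)}\rceil,\qquad\varepsilon=\delta J^{-s}.$$
Divide $[0,1]^p$ into $J^p$ equal cubes, and let $g_j$ be the copy of $g$ rescaled to cube $j$. For $\nu\in\{\pm1\}^{J^p}$, put $\xi=\varepsilon\sum_j\nu_jg_j$, and define $Q_\nu$ by
$$G_\nu(t\mid w)=G(t\mid w)\{1+\xi(w)\chi(t)\},$$
$$S_\nu(t\mid w)=S(t\mid w)\Big\{1+\frac{\xi(w)}{1+\xi(w)}\,\chi(t-t_1)\Big\}.$$

Each hazard changes by a fixed smooth function of $(t,\xi(w))$ that vanishes at $\xi=0$. The $w$-derivatives of order $k$ of this change are $O(\varepsilon J^k)$. Its supremum norm, and its $C^s$ norm if $s>0$, are therefore $O(\delta)$. Since $P$ satisfies the bounds strictly, for small $\delta$ every $Q_\nu$ lies in $\mathcal M_s(q)$, with $d(Q_\nu,P)<\eta$.

**Step 2: the likelihood ratio is affine in $\xi$.** For one observation,
$$\frac{dQ_\nu}{dP}=(1+\xi\zeta_C)\Big(1+\frac\xi{1+\xi}\,\zeta_T\Big),$$
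where
$$\zeta_C=\chi(C)-\frac{\chi'(C)}{\mu(C\mid W)},\qquad\zeta_T=\chi(Y-t_1)-\frac{\Delta\,\chi'(Y-t_1)}{\lambda(Y\mid W)},$$
and the derivative terms are zero at $\infty$. If $\zeta_T\ne0$, then $C\ge Y>t_1$, so $\zeta_C=1$. In all cases, the ratio therefore equals $1+\xi(W)\zeta$, where $\zeta=\zeta_C+\zeta_T$ is bounded and $E[\zeta\mid W]=0$. Take $\delta$ small enough that $\varepsilon\le1/2$ and $\varepsilon|\zeta|\le1/2$.

Let $\bar Q$ be the average of $Q_\nu^N$ over $\nu$, and let $v_j=E[g_j(W)^2\zeta^2]\lesssim J^{-p}$. With $\nu,\nu'$ independent and uniform,
$$E_P\Big(\frac{d\bar Q}{dP^N}\Big)^2=E\Big(1+\varepsilon^2\sum_j\nu_j\nu_j'v_j\Big)^N\le\exp\Big(\tfrac12N^2\varepsilon^4\sum_jv_j^2\Big).$$
Since $N^2\varepsilon^4J^{-p}\le\delta^4$, the total variation distance between $\bar Q$ and $P^N$ is $\lesssim\delta^2$.

**Step 3: the loss of coverage.** For an LPB $L$, let $f_L(w)=q(w)S(L(w)\mid w)\chi(L(w)-t_1)$. Then
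$$\Psi(Q_\nu;L)-\Psi(P;L)=\int f_L\,\xi-\int f_L\,\frac{\xi^2}{1+\xi}.\tag{11}$$
Suppose that $\Psi(P;L)\le1-\alpha/2$. Since $\Pr_P(T\le2t_1)\le\alpha/4$, we have $\Pr\{L(W)>2t_1\}\ge\alpha/4$. Also, $\Pr\{|\xi(W)|\ne\varepsilon\}\le\alpha/8$. The last integral in Eq. (11) is therefore at least $2c_0\varepsilon^2$, where $c_0=e^{-M}\alpha/24$.

**Step 4: the procedure cannot exploit the linear term.** Draw $\nu$ uniformly, and then draw the data from $Q_\nu^N$. The likelihood factorizes over cubes, so the $\nu_j$ are independent given the data. If cube $j$ contains $N_j$ observations, the posterior log odds of $\nu_j$ are $O(\varepsilon N_j)$, and so is its posterior mean.

The numbers $\int f_{\hat L_N}g_j$ lie in $[0,MJ^{-p}]$ and are fixed given the data and the randomization. Bounding the posterior mean and standard deviation of their signed sum gives
$$E\Big|\int f_{\hat L_N}\,\xi\Big|\lesssim\varepsilon^2NJ^{-p}+\varepsilon J^{-p/2}.$$
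Because $s\le p/4$, we have $NJ^{-p}\le\delta$ and $\varepsilon J^{p/2}\to\infty$. By Markov's inequality, the event $\int f_{\hat L_N}\xi\ge c_0\varepsilon^2$ has probability $O(\delta)+o(1)$.

Outside that event, Step 3 shows that $X_N(P)<c_0\varepsilon^2$ implies $X_N(Q_\nu)<0$. Combining this with Step 2,
$$\min_\nu\pi_N(Q_\nu)\le\Pr\nolimits_P\{X_N(P)\ge c_0\varepsilon^2\}+O(\delta)+o(1).$$
Fix $\delta$ so that the $O(\delta)$ term is below $\eta/2$. Then $\varepsilon^2/\rho_N$ is bounded away from zero, which proves the lemma. ∎

**Lemma 12.** Let $P$ be smooth, and let the procedure be consistent at $P$. Suppose that $\pi_N\ge1-\beta'$ on a fixed neighborhood of $P$ for all large $N$. Then the inequality in Theorem 4(b) holds.

*Proof.* For a nonzero smooth function $h(t,w)$, let $Q_N$ have hazards $\lambda(1+h/\sqrt N)$ and $\mu$. For large $N$ it lies in the given neighborhood. The log likelihood ratio of one observation is
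$$\Delta\log\{1+h(Y,W)/\sqrt N\}-N^{-1/2}\int_0^{Y\wedge1}h\lambda\,dt.$$
Under $P$, the sum of $N$ such terms converges in law to $\mathcal N(-v^2/2,v^2)$, where $v^2=E\int_0^1h^2\lambda H\,dt$. It follows that $Q_N^N$ and $P^N$ are mutually contiguous. By the Neyman–Pearson lemma, for any events $\mathcal E_N$,
$$\limsup_N\Pr\nolimits_{Q_N}(\mathcal E_N)\le\beta'\quad\text{implies}\quad\limsup_N\Pr\nolimits_P(\mathcal E_N)\le\Phi(v-z_{\beta'})\tag{12}$$
(van der Vaart, 1998, Chapters 6 and 15).

Uniformly in $L$,
$$\sqrt N\{\Psi(Q_N;L)-\Psi(P;L)\}=-E\Big[S(L(W)\mid W)\int_0^{L(W)}h\lambda\,dt\Big]+O(N^{-1/2}),$$
and the expectation is Lipschitz in $L$ for the $L_1$ norm. By consistency and contiguity, under $Q_N$,
$$\sqrt N\{X_N(Q_N)-X_N(P)\}=-\vartheta+o_p(1),\qquad\vartheta=(1-\alpha)E\int_0^{L_P(W)}h\lambda\,dt.$$
If $\vartheta>x$, the event $\mathcal E_N=\{\sqrt NX_N(P)\le x\}$ implies $X_N(Q_N)<0$, up to an event of vanishing $Q_N$-probability. So Eq. (12) applies.

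For $x'>x$, let $h$ approach $x'(1-\alpha)\mathbb 1\{t\le L_P(w)\}/\{\sigma_P^2H(t\mid w)\}$ in $L_2$. Then $(\vartheta,v)\to(x',x'/\sigma_P)$. Letting $x'\downarrow x$ completes the proof. ∎

*Proof of Theorem 4.* By Lemma 10, the sets
$$F_k(\beta')=\{P:\pi_N(P)\ge1-\beta'\text{ for all }N\ge k\}$$
are closed. Since the procedure is APAC and $\beta'>\beta$, they cover the complete space $\mathcal M_s(q)$. By Baire's theorem, the union $\mathcal U$ of their interiors is dense.

Every $P\in\mathcal U$ has a neighborhood on which $\pi_N\ge1-\beta'$ for all large $N$. Lemma 12 gives (b). For (a), construct $\mathcal U$ with some $\beta''\in(\beta,\beta')$ in place of $\beta'$, and apply Lemma 11 with a sufficiently small $\eta\le\beta'-\beta''$. Part (b) also holds on this smaller set. ∎

*Proof of Theorem 6(b).* The set where $\liminf_N\pi_N>0$ is the union of the closed sets $F_k(1-1/k)$. If one of them had an interior point, it would have a smooth interior point $P$ by Lemma 8. Lemma 11 would then give $\liminf_N\Pr_P\{X_N(P)\ge c\rho_N\}\ge1/(2k)$, contrary to the hypothesis. These sets are therefore nowhere dense, and Baire's theorem completes the proof. ∎

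### A.5 Countable unions

*Proof of Theorem 7.* Lowering an LPB cannot reduce its coverage. Given a procedure, run it independently on $b$ disjoint blocks of size $\lfloor N/b\rfloor$ and take the pointwise minimum. We call the result its $b$-fold amplification. It is consistent wherever the original procedure is, and its failure probability is at most $\{1-\pi_{\lfloor N/b\rfloor}(P)\}^b$.

Assume (i), and let
$$\mathcal P_k=\{P\in\mathcal P:\pi_N(P)\ge1/k\text{ for all }N\ge k\}.$$
These sets cover $\mathcal P$. Choose $b$ with $(1-1/k)^b\le\beta$. The $b$-fold amplification, replaced by $0$ when $N<bk$, is PAC on $\mathcal P_k$. This proves (ii).

Assume (ii), and enumerate all amplifications of all the given procedures as $\hat L^{(1)},\hat L^{(2)},\dots$. Each is consistent on $\mathcal P$, and $\sup_j\liminf_N\pi_N^{(j)}(P)=1$ for each $P\in\mathcal P$. Let $\hat k$ be the largest $k\le N$ such that
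$$\int\Big(\hat L_N^{(1)}-\min_{j\le k}\hat L_N^{(j)}\Big)\,dw\le\frac1k.$$
By consistency, each fixed $k$ satisfies this inequality with probability tending to one. Hence $\hat k\to\infty$ in probability.

The LPB $\min_{j\le\hat k}\hat L_N^{(j)}$ is within $1/\hat k$ of $\hat L_N^{(1)}$ in $L_1$, so it is consistent. For each fixed $j$, it lies below $\hat L_N^{(j)}$ with probability tending to one. Its confidence therefore tends to one, which proves (iii). Finally, (iii) implies (i). ∎
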